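\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\gess}{\mathrm{gESS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}

\title{A One-Scale Proof of Weighted Consistency for\\ Heat-Kernel Entropy Profiles on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The heat-kernel entropy profile of a measure on a compact manifold tracks its order-two R\'enyi divergence from uniformity under diffusion. You and Cho proved that this profile is Wasserstein stable and that weighted samples estimate it uniformly over bounded intervals of scales away from zero. Their rates come from concentration inequalities on a grid of diffusion times. We give a shorter, elementary proof. An uneven split of the semigroup bounds the error at all scales by an average of ordinary integration errors at the smallest scale. The only probabilistic calculation left is the variance of a sum of independent real variables. The argument also removes the logarithm from both rates, the upper limit on the scale, and the boundedness assumption on the importance ratio.
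\end{abstract}

\section{INTRODUCTION}
Consider a probability measure $P$ on a compact Riemannian manifold $\M$, together with a particle approximation
\[
  \widehat P_w=\sum_{i=1}^n w_i\delta_{X_i},
  \qquad w_i\ge0,\quad \sum_iw_i=1.
\]
\citet{you2026} summarize such measures by running the heat flow for time $t$ and recording the squared $L^2$ norm $A_P(t)$ of the resulting density. Its logarithm is their heat entropy profile. The profile is read as a curve, so the particles must reproduce it at many scales simultaneously.

Their main statistical result, Theorem~8, provides this guarantee on $[t_0,T]$ for $0<t_0<T<\infty$. It has three parts. The map $P\mapsto A_P$ is Lipschitz from the Wasserstein-1 distance to the uniform norm. Independent draws from $P$ with deterministic weights give error $O_p(\sqrt{S_n\log(1/S_n)})$ when $S_n=\sum_iw_i^2\to0$. Self-normalized importance sampling with a bounded density ratio gives error $O_p(\sqrt{\log n/n})$.

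Two features account for most of the original proof. The statistic is quadratic in the sample, which leads to a bias calculation and McDiarmid's inequality. The error is a supremum over time, which leads to time-derivative bounds, a grid, a union bound, and interpolation. We remove both features before any randomness enters. To do so, we factor $A_P-A_Q$ as a difference of squares and write $2t=t_0+(2t-t_0)$. The factor containing $P-Q$ then no longer depends on $t$, and the other factor is bounded.

\paragraph{Contributions.}
First, we prove all of Theorem~8 of \citet{you2026} from this one deterministic observation. Second, the same proof gives the rates $\sqrt{S_n}$ and $n^{-1/2}$ on the whole half-line $[t_0,\infty)$, in expectation and with explicit constants. Third, a truncation extends consistency to heavy-tailed importance weights, a case that You and Cho leave for future work. The complete proof of the main theorem occupies Appendices~\ref{app:one} and~\ref{app:main}. For completeness, Section~\ref{sec:gess} also recovers their results on monotonicity and geometric effective sample size (gESS).

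\section{RELATED WORK}

\paragraph{Heat profiles and smoothed empirical measures.}
The profile, gESS, and the theorem reproved here are due to \citet{you2026}. Our stability estimate rests, as theirs does, on the spatial Lipschitz continuity of the heat kernel. \citet{hang2018} established Wasserstein stability for other heat-kernel summaries. The closest precursor of our method is \citet{goldfeld2020}. At a fixed Gaussian noise level, they control entropy estimation by a weighted total variation distance between smoothed measures, which they bound by integrating pointwise variances. We borrow that pattern. The additional point here is that one smoothed distance controls the profile at every later time.

\paragraph{Uniform bounds for kernel discrepancies.}
As You and Cho note, $A_P(t)-1$ is a squared maximum mean discrepancy. Root-$n$ bounds for a single kernel are classical \citep{gretton2012}. \citet[Theorem~3.3]{sriperumbudur2016} obtains them uniformly over kernel families by bounding Rademacher chaos processes, so a rate without logarithms is to be expected. Heat kernels at different scales also have contractively nested Hilbert spaces; see \citet{fanning2026} for a version in another setting. Our proof needs neither complexity bounds nor a Hilbert-space embedding.

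\paragraph{Importance sampling.}
For one bounded test function, the error of self-normalized importance sampling is governed by the second moment of the density ratio \citep[Theorem~2.1]{agapiou2017}. The identity \eqref{eq:snis} that we use to derive this is standard in that literature. Our treatment of heavy tails adapts the truncation in the proof of Theorem~1.1 of \citet{chatterjee2018}. Both arguments are written out below.

\section{HEAT ENTROPY PROFILES}

We assume that $\M$ is compact and connected and has no boundary. Its Riemannian volume, scaled to total mass one, is denoted by $\nu$. The heat kernel $k_t(x,y)$ relative to $\nu$ is smooth and positive for $t>0$, is symmetric in $x$ and $y$, and satisfies
\begin{equation}
  \int k_t(x,y)\dd\nu(y)=1,
  \qquad
  k_{t+s}(x,y)=\int k_t(x,z)k_s(z,y)\dd\nu(z).
  \label{eq:heat}
\end{equation}
These textbook properties \citep{rosenberg1997,grigoryan2009} are the only facts about $k_t$ used for the main theorem.

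Given a probability measure $P$, abbreviate $Pf=\int f\dd P$ and put $p_t(z)=\int k_t(z,x)\dd P(x)$. By \eqref{eq:heat} and Fubini's theorem,
\begin{equation}
  A_P(t):=\int p_t^2\dd\nu=\iint k_{2t}(x,y)\dd P(x)\dd P(y).
  \label{eq:pairwise}
\end{equation}
The entropy profile is $D_{2,P}=\log A_P$, and the effective occupied volume is $U_{2,P}=1/A_P$.

Fix a smallest scale $t_0>0$, and compare two profiles through
\[
  \err(P,Q)=\sup_{t\ge t_0}|A_P(t)-A_Q(t)|.
\]
We have $A_P(t)\ge(\int p_t\dd\nu)^2=1$, and the derivative of $\log$ is at most one on $[1,\infty)$. Hence
\begin{equation}
  \sup_{t\ge t_0}|D_{2,P}(t)-D_{2,Q}(t)|\le\err(P,Q),
  \label{eq:log}
\end{equation}
and it is enough to bound $\err$. Our test functions and constants involve only the kernel at time $t_0$:
\[
  f_z(x)=k_{t_0}(x,z),
  \qquad
  B=\max_{x,z}f_z(x),
  \qquad
  L=\max_{x,z}\|\nabla f_z(x)\|.
\]
Both maxima are finite by compactness. Each $f_z$ takes values in $[0,B]$ and is $L$-Lipschitz for the geodesic distance $d_g$.

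\begin{proposition}[One-scale bound]
\label{prop:one}
Any two probability measures $P,Q$ on $\M$ satisfy
\begin{equation}
  \err(P,Q)\le 2B\int|Pf_z-Qf_z|\dd\nu(z).
  \label{eq:one}
\end{equation}
\end{proposition}

The right side of \eqref{eq:one} has no supremum and no double integral in $P$ or $Q$. It asks only how well $Q$ integrates one bounded Lipschitz function at a time.

\section{WEIGHTED CONSISTENCY}

We now apply the one-scale bound to three ways of approximating $P$. Recall that $W_1(P,Q)$ is the infimum of $\E\,d_g(X,Y)$ over couplings of $X\sim P$ and $Y\sim Q$.

\begin{theorem}[Stability and convergence at all scales above $t_0$]
\label{thm:main}
Let $P,Q$ be probability measures on $\M$.
\begin{enumerate}
\item[(a)] We have $\err(P,Q)\le 2BL\,W_1(P,Q)$.
\item[(b)] For independent $X_1,\ldots,X_n\sim P$ and deterministic weights with $S_n=\sum_iw_i^2$,
\[
  \E\err(\widehat P_w,P)\le 2B^2\sqrt{S_n}.
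\]
\item[(c)] Suppose that $P$ has density $\rho$ with respect to $Q$. Take independent $X_1,\ldots,X_n\sim Q$ and $w_i=\rho(X_i)/\sum_j\rho(X_j)$, with any fixed probability vector in place of $w$ if the denominator is zero. Then
\[
  \E\err(\widehat P_w,P)\le 4B^2\sqrt{\E_Q\rho^2/n}.
\]
\end{enumerate}
Each bound also holds for the uniform error of $D_2$ on $[t_0,\infty)$.
\end{theorem}

This contains Theorem~8 of \citet{you2026}. Part (a) is their stability bound, with a constant independent of $T$. It shows that $W_1$ convergence implies uniform convergence of the entropy profiles. Markov's inequality turns (b) into the rate $O_p(\sqrt{S_n})$. Their hypothesis $\rho\le M$ gives $\E_Q\rho^2\le M$, so (c) yields $O_p(n^{-1/2})$. Any other convention for a zero denominator gives the same rate, because that event has probability $Q(\rho=0)^n\to0$.

A second moment of $\rho$ is needed only for the root-$n$ rate.

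\begin{corollary}[Heavy-tailed weights]
\label{cor:heavy}
In Theorem~\ref{thm:main}(c), $\E\err(\widehat P_w,P)\to0$ for every density $\rho$. If $\E_Q\rho^q<\infty$ for some $1<q\le2$, then
\[
  \E\err(\widehat P_w,P)\le 12B^2(\E_Q\rho^q)^{1/q}\,n^{-(1-1/q)}.
\]
\end{corollary}

Absolute continuity of the target with respect to the proposal therefore suffices for consistency.

\section{MONOTONICITY AND GEOMETRIC EFFECTIVE SAMPLE SIZE}
\label{sec:gess}

Nothing in this section is needed for Theorem~\ref{thm:main}. Following \citet{you2026}, set
\[
  s_t(x,y)=\frac{k_{2t}(x,y)}{\sqrt{k_{2t}(x,x)k_{2t}(y,y)}},
  \qquad
  \gess_w(t)^{-1}=\iint s_t(x,y)\dd\widehat P_w(x)\dd\widehat P_w(y).
\]

\begin{proposition}[Monotonicity, uniform targets, and scale limits]
\label{prop:limits}
The following statements hold.
\begin{enumerate}
\item[(a)] For every $P$, the function $A_P$ is nonincreasing and tends to $1$ as $t\to\infty$. Thus $D_{2,P}$ decreases to $0$ and $U_{2,P}$ increases to $1$.
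\item[(b)] If $P=\nu$ in Theorem~\ref{thm:main}(b), then $\E\err(\widehat P_w,\nu)\le BS_n$.
\item[(c)] We have $0<s_t\le1$, $s_t(x,x)=1$, and $1\le\gess_w(t)\le1/\sum_iw_i^2$. Merging coincident atoms does not affect $\gess_w$. If the distinct atoms of $\widehat P_w$ have masses $\alpha_a$, then $\gess_w(t)$ tends to $1/\sum_a\alpha_a^2$ as $t\downarrow0$ and to $1$ as $t\to\infty$.
\end{enumerate}
\end{proposition}

Together with \eqref{eq:pairwise}, parts (a) and (c) are Theorems~1 and~3 of \citet{you2026}. Our proof of (c) stays close to theirs. Part (b) is the faster rate that they record after Theorem~8 for a fixed $t$, now uniform over $t\ge t_0$.

\section{DISCUSSION}

Uniformity over diffusion times requires no probabilistic argument, because each later heat kernel is an average of the kernels at time $t_0$. Proposition~\ref{prop:one} also makes no assumption on how the particles were produced. It converts any bound on the mean absolute error for individual bounded test functions into a bound for the entire profile.

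Some limitations remain. The constants $B$ and $L$ diverge as $t_0\downarrow0$, and we have not optimized this dependence. Like the original theorem, Theorem~\ref{thm:main} concerns $A_P$ and $D_{2,P}$. It gives no rate for gESS when $k_{2t}(x,x)$ varies with $x$. Finally, we have not revisited the small-time, spectral, and spherical expansions of You and Cho. They follow from classical heat-kernel expansions and play no role in consistency.

\appendix

\section{PROOFS}

\subsection{Proof of Proposition~\ref{prop:one}}
\label{app:one}
Let $t\ge t_0$ and put $s=2t-t_0\ge t_0$. Then $0\le k_s\le B$. For $s=t_0$ this is the definition of $B$, and for $s>t_0$ it follows from \eqref{eq:heat}:
\[
  k_s(z,y)=\int k_{s-t_0}(z,u)k_{t_0}(u,y)\dd\nu(u)\le B.
\]
Now use \eqref{eq:pairwise} and the symmetry of $k_{2t}$, and then substitute $k_{2t}(x,y)=\int f_z(x)k_s(z,y)\dd\nu(z)$:
\begin{align*}
  A_P(t)-A_Q(t)
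  &=\iint k_{2t}(x,y)\dd(P-Q)(x)\dd(P+Q)(y)\\
  &=\int(Pf_z-Qf_z)\left[\int k_s(z,y)\dd(P+Q)(y)\right]\dd\nu(z).
\end{align*}
The bracket lies in $[0,2B]$ for every $t\ge t_0$, which gives \eqref{eq:one}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Fix $z$ and write $f=f_z$. We bound the integration error of $f$ in each of the three cases.

(a) Every coupling $(X,Y)$ of $P$ and $Q$ gives $|Pf-Qf|\le\E|f(X)-f(Y)|\le L\,\E\,d_g(X,Y)$. Hence $|Pf-Qf|\le L\,W_1(P,Q)$.

(b) The sum $\widehat P_wf=\sum_iw_if(X_i)$ has mean $Pf$ and variance $S_n\Var_P(f)\le B^2S_n$. Hence $\E|\widehat P_wf-Pf|\le B\sqrt{S_n}$.

(c) Put $R_ng=n^{-1}\sum_i\rho(X_i)g(X_i)$. For measurable $0\le g\le1$, this average has mean $Pg$ and variance at most $\E_Q\rho^2/n$. Therefore
\[
  \varepsilon_n:=\sup_{0\le g\le1}\E|R_ng-Pg|\le\sqrt{\E_Q\rho^2/n}.
\]
We have $R_nf=(R_n1)\,\widehat P_wf$, where both sides vanish if $R_n1=0$. It follows that
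\begin{equation}
  \widehat P_wf-Pf=(R_nf-Pf)+(1-R_n1)\,\widehat P_wf.
  \label{eq:snis}
\end{equation}
Since $0\le\widehat P_wf\le B$, the choices $g=f/B$ and $g=1$ give $\E|\widehat P_wf-Pf|\le2B\varepsilon_n$.

None of these three bounds depends on $z$. Insert them into \eqref{eq:one}, using Tonelli's theorem in (b) and (c), to obtain the stated inequalities. The claim for $D_2$ follows from \eqref{eq:log}. \qed

\subsection{Proof of Corollary~\ref{cor:heavy}}
The preceding proof gives $\E\err(\widehat P_w,P)\le4B^2\varepsilon_n$ for every density $\rho$. For $b>0$, split $g=g\mathbf 1_{\{\rho\le b\}}+g\mathbf 1_{\{\rho>b\}}$ in the definition of $\varepsilon_n$. Bound the error of the first part by its standard deviation. For the second part, use $\E|Y-\E Y|\le2\E Y$, which holds for $Y\ge0$. This gives
\[
  \varepsilon_n\le\sqrt{\E_Q[\rho^2\mathbf 1_{\{\rho\le b\}}]/n}+2\,\E_Q[\rho\mathbf 1_{\{\rho>b\}}].
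\]
With $b=\sqrt n$, the first term is at most $n^{-1/4}$ because $\E_Q\rho=1$. The second tends to zero by dominated convergence.

Under the moment assumption, take $b=(n\E_Q\rho^q)^{1/q}$. Then
\[
  \E_Q[\rho^2\mathbf 1_{\{\rho\le b\}}]\le b^{2-q}\E_Q\rho^q=\frac{b^2}{n},
  \qquad
  \E_Q[\rho\mathbf 1_{\{\rho>b\}}]\le b^{1-q}\E_Q\rho^q=\frac bn.
\]
Thus $\varepsilon_n\le3b/n$, as required. \qed

\subsection{Proof of Proposition~\ref{prop:limits}}
(a) By \eqref{eq:heat}, $p_{t+s}(z)=\int k_s(z,y)p_t(y)\dd\nu(y)$. Jensen's inequality gives $p_{t+s}(z)^2\le\int k_s(z,y)p_t(y)^2\dd\nu(y)$. Integration in $z$ yields $A_P(t+s)\le A_P(t)$.

For the limit we use Doeblin's classical minorization argument. Let $c=\min k_1\in(0,1]$ and $u_t=\max|k_t-1|$. Since $k_t(\cdot,y)-1$ has integral zero,
\[
  k_{t+1}(x,y)-1=\int\{k_1(x,z)-c\}\{k_t(z,y)-1\}\dd\nu(z).
\]
The first factor is nonnegative with integral $1-c$, so $u_{t+1}\le(1-c)u_t$. As $u_t$ is bounded on $[1,2]$, we get $k_t\to1$ uniformly. Then $A_P(t)\to1$ by \eqref{eq:pairwise}.

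(b) We have $A_\nu\equiv1\le A_{\widehat P_w}$. By (a), the error is largest at $t_0$:
\[
  \err(\widehat P_w,\nu)=\sum_{i,j}w_iw_j\{k_{2t_0}(X_i,X_j)-1\}.
\]
Terms with $i\ne j$ have mean zero. Since $k_{2t_0}\le B$, the remaining terms sum to at most $BS_n$.

(c) By \eqref{eq:heat}, $s_t(x,y)$ is the cosine of the angle in $L^2(\nu)$ between the positive functions $k_t(x,\cdot)$ and $k_t(y,\cdot)$. It therefore lies in $(0,1]$ and equals one for $x=y$. This gives $\sum_iw_i^2\le\gess_w(t)^{-1}\le1$. Merge invariance holds because the definition involves only the measure $\widehat P_w$.

The small-time limit uses one further textbook property: $k_t(x,y)\to0$ as $t\downarrow0$ whenever $x\ne y$ \citep{rosenberg1997,grigoryan2009}. Since $k_{2t}(x,x)=A_{\delta_x}(t)\ge1$, we have $s_t(x,y)\le k_{2t}(x,y)\to0$ for such pairs. Hence $\gess_w(t)^{-1}\to\sum_a\alpha_a^2$. As $t\to\infty$, the uniform convergence $k_t\to1$ from (a) gives $s_t\to1$, and so $\gess_w(t)\to1$. \qed

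\end{document}
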